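# A One-Inequality Analysis of the Multimarginal Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ho, Cuturi and Jordan proved that the greedy multimarginal Sinkhorn algorithm, followed by rounding, solves the multimarginal optimal transport (MOT) problem with $m$ marginals on $n$ points to accuracy $\varepsilon$ in $O(m^3n^m\|C\|_\infty^2\log(n)\varepsilon^{-2})$ arithmetic operations. We give a short proof of this theorem for the same algorithm and the same parameters. A single inequality bounds the sum of two nonnegative terms: the excess cost of the rounded iterate, and a cross-entropy that decreases at every step. Keeping the first term gives the accuracy, and keeping the second gives the running time. The proof uses neither the entropic regularized problem nor its dual, and it counts iterations in one phase. Its only outside inputs are Pinsker's inequality and the basic properties of entropy.

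## 1 Introduction

The MOT problem asks for the cheapest joint distribution with $m$ prescribed marginals. When each marginal has $n$ support points, it is a linear program in $n^m$ variables with a cost tensor $C$. It arises, for example, in the computation of Wasserstein barycenters. The main theorem of Lin et al. (2022, Theorem 4.5) states that a greedy Sinkhorn algorithm approximates it in time nearly linear in $n^m$. The purpose of this paper is to simplify the proof of that theorem.

**Analyses for the OT problem.** For classical optimal transport (OT), where $m=2$, Altschuler et al. (2017) obtained the bound $\widetilde O(n^2\varepsilon^{-3})$ from Pinsker's inequality and a rounding scheme. Dvurechensky et al. (2018) improved it to $\widetilde O(n^2\varepsilon^{-2})$. The simplest proof of the improved bound known to us is that of Luo et al. (2023, Section 2). Besides the descent and rounding estimates, both proofs of the improved bound have four parts:

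- (a) a bound on the dual iterates and on an optimal solution of the regularized dual problem;
- (b) a convexity argument that bounds the regularized dual gap by the marginal error;
- (c) an iteration count in two phases;
- (d) a separate argument that relates the last iterate to the unregularized optimum.

The work closest to our approach is Chen et al. (2022). They track the duality gap of the *unregularized* linear program for a Sinkhorn variant with integral marginals and a regularization schedule. They bound this gap by an entropy, using Hall's theorem, once the marginal error falls below an integrality threshold.

**Analyses for the MOT problem.** Lin et al. (2022) carry out (a)–(d) for general $m$ in their Lemmas 2.2 and 4.1 and Theorems 4.3 and 4.5. Friedland (2020) studies a related tensor scaling method. Carlier (2022) and Kostic et al. (2022) prove linear convergence at fixed regularization. Ballu and Berthet (2023) also compare with the unregularized optimum, but for a different iteration that interleaves scaling with mirror descent. Augustino et al. (2026) reach a better dependence on $\varepsilon$ with other algorithms, which call general box–simplex and packing solvers.

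**Contribution.**

1. We prove Theorem 4.5 of Lin et al. (2022) with its full dependence on $m$, $n$, $\|C\|_\infty$ and $\varepsilon$. One inequality (Lemma 4.1) replaces (a), (b) and (d), and one telescoping sum replaces (c). Rounding is applied in one direction only, and no quantitative lower bound on the marginals is needed.

2. As a side observation, we note that their Theorem 3.3, on the absence of minimum-cost flow structure, follows from one $3\times3$ determinant.

The new step is Lemma 4.1, together with its use for both accuracy and running time. The other ingredients are known, and we reprove them.

- The rounding scheme and the descent estimate come from Altschuler et al. (2017) and Lin et al. (2022).
- Measuring descent against a fixed feasible plan goes back to Csiszár (1975); see also Chakrabarty and Khanna (2018).
- The oscillation bound inside Lemma 4.1 is the tensor form of Luo et al. (2023, Lemma 2.6).
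- Telescoping reciprocals is standard for first-order methods.

We do not treat the accelerated algorithm in Section 5 of Lin et al. (2022).

**Organization.** Section 2 states the problem and the facts about entropy that we use. Section 3 gives the determinant and is independent of the rest. Section 4 describes the algorithm and proves the main theorem. Section 5 concludes.

**Notation.** Throughout, $m,n\ge2$, $[n]=\{1,\dots,n\}$, and $\Delta^n$ is the probability simplex. Tensors are indexed by $i=(i_1,\dots,i_m)\in[n]^m$. The $k$-th marginal of $X$ is the vector $r_k(X)$ with entries $r_k(X)_j=\sum_{i:\,i_k=j}X_i$. Inner products, norms, inequalities and logarithms are entrywise. Logarithms are natural, and $\mathbf 1$ is an all-ones vector or tensor. An evaluation of $\exp$ or $\log$ counts as one arithmetic operation.

## 2 Preliminaries

### 2.1 Linear programming representation

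Given a cost tensor $C\ge0$ and vectors $r_1,\dots,r_m\in\Delta^n$, the MOT problem is

$$
\min_{X\ge0}\ \langle C,X\rangle\qquad\text{s.t.}\quad r_k(X)=r_k\ \text{ for all }k\in[m].\tag{1}
$$

Fix an optimal solution $X^\star$. A feasible $\widehat X$ is an *$\varepsilon$-approximate plan* if $\langle C,\widehat X-X^\star\rangle\le\varepsilon$. We write $c=\|C\|_\infty$ and assume $0<\varepsilon\le c$, since for larger $\varepsilon$ every feasible plan qualifies.

### 2.2 Properties of entropy

For a probability vector or tensor $p$, let $H(p)=-\langle p,\log p\rangle$. For positive vectors $a,b$, let

$$
\rho(a,b)=\langle\mathbf 1,b-a\rangle+\langle a,\log a-\log b\rangle .
$$

On $\Delta^n$ this is the Kullback–Leibler divergence. For positive $p,q\in\Delta^n$ and a probability tensor $X$, we have (Cover and Thomas, 2006)

$$
H(p)\le\log n,\qquad H(X)\le\sum_{k=1}^mH(r_k(X)),\qquad \rho(p,q)\ge\tfrac12\|p-q\|_1^2 .
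$$

The last of these is Pinsker's inequality.

## 3 Computational Hardness

The constraint matrix of a minimum-cost flow problem is the node–arc incidence matrix of a directed graph. Such a matrix is totally unimodular, meaning that every square submatrix has determinant $0$ or $\pm1$ (Schrijver, 2003). The familiar odd-cycle obstruction rules this out for (1).

**Theorem 3.1** (Lin et al., 2022, Theorem 3.3). *For $m\ge3$ and $n\ge2$, the constraint matrix of (1) is not totally unimodular. Hence the linear program (1) is not a minimum-cost flow problem.*

*Proof.* For $k=1,2,3$, take the row of the constraint on $r_k(X)_1$. Take also the column of the index $i$ with $i_k=2$ and all other coordinates equal to $1$. The resulting $3\times3$ submatrix has zeros on the diagonal and ones elsewhere, so its determinant is $2$. ∎

## 4 Multimarginal Sinkhorn Algorithm

### 4.1 Algorithmic procedure

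The following is Algorithm 3 of Lin et al. (2022), with its subroutines written out. Our $s_k$ and $\delta$ are their $\tilde r_k$ and $\varepsilon'/2$.

> **Algorithm 1.** Set $\eta=\dfrac{\varepsilon}{2m\log n}$, $\ \delta=\dfrac{\varepsilon}{16c}$ and $\alpha=\dfrac{\delta}{2m}$.
>
> **Step 1.** Let $s_k=(1-\alpha)r_k+\alpha\mathbf 1/n$ and $\beta_k^0=0\in\mathbb R^n$ for $k\in[m]$.
>
> **Step 2.** For $t=0,1,2,\dots$, let
> $$X^t_i=\exp\Big(\sum_{k=1}^m\beta^t_{k,i_k}-\frac{C_i}{\eta}\Big),\qquad E_t=\sum_{k=1}^m\|r_k(X^t)-s_k\|_1 .$$
> If $E_t\le\delta$, go to Step 3. Otherwise choose $K\in\operatorname{argmax}_k\rho(s_k,r_k(X^t))$, set
> $$\beta_K^{t+1}=\beta_K^t+\log s_K-\log r_K(X^t),$$
> and leave the other blocks unchanged.
>
> **Step 3.** Return $\widehat X^t=\mathrm{Round}(X^t)$.

An update makes the $K$-th marginal equal to $s_K$. Therefore $X^t$ is a positive probability tensor for every $t\ge1$.

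**Rounding scheme.** To compute $\mathrm{Round}(X)$, start from $Z=X$ and make one pass for each $k=1,\dots,m$. In pass $k$, every slice $\{i:i_k=j\}$ of $Z$ whose mass exceeds $r_{kj}$ is scaled down to mass $r_{kj}$. Then put $e_k=r_k-r_k(Z)$ and $\tau=1-\|Z\|_1$, and return

$$
Z+\tau^{1-m}\,e_1\otimes\cdots\otimes e_m ,
$$

or $Z$ itself if $\tau=0$. We round to the original marginals $r_k$, as feasibility requires and as the proof of Lin et al. does. Their pseudocode has $\tilde r_k$ at this point.

**Arithmetic operations per iteration.** We store $X^t$, so an update is a rescaling of slices. One pass over a tensor yields both its last marginal and the smaller tensor obtained by summing out its last index. Recursing on the smaller tensor gives all $m$ marginals in $O(n^m+n^{m-1}+\cdots)=O(n^m)$ operations. The remaining work is $O(mn)$, and $mn\le n^m$. Thus an iteration costs $O(n^m)$ for all $m,n\ge2$. Initialization and rounding cost $O(mn^m)$.

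### 4.2 Technical lemmas

The probability tensor $P=(1-\alpha)X^\star+\alpha n^{-m}\mathbf 1$ has marginals $s_1,\dots,s_m$ and satisfies

$$
\langle C,P\rangle\le\langle C,X^\star\rangle+\alpha c.\tag{2}
$$

Our potential is the cross-entropy

$$
F_t=-\langle P,\log X^t\rangle .
$$

It is nonnegative for $t\ge1$, because the entries of $X^t$ are then at most $1$. The first lemma bounds the cost and the potential together.

**Lemma 4.1.** *For every $t\ge1$,*

$$
\langle C,X^t-P\rangle+\eta F_t\ \le\ \eta m\log n+\tfrac12cE_t .
$$

*Proof.* Write $p_k=r_k(X^t)$ and $\beta_k=\beta_k^t$. Pairing the identity $C_i/\eta+\log X^t_i=\sum_k\beta_{k,i_k}$ with $X^t-P$ gives

$$
\frac1\eta\langle C,X^t-P\rangle+F_t=H(X^t)+\sum_{k=1}^m\langle\beta_k,p_k-s_k\rangle .
$$

Since $H(X^t)\le\sum_kH(p_k)$, it suffices to show that for each $k$,

$$
H(p_k)+\langle\beta_k,p_k-s_k\rangle\le\log n+\frac{c}{2\eta}\|p_k-s_k\|_1 .\tag{3}
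$$

If block $k$ has never been updated, then $\beta_k=0$ and (3) holds. Otherwise its last update, made at some time $t'<t$, set $\beta_k=\log s_k+u$, where

$$
e^{-u_j}=\sum_{i:\,i_k=j}\exp\Big(\sum_{l\ne k}\beta^{t'}_{l,i_l}-\frac{C_i}{\eta}\Big).
$$

In each summand, changing $j$ affects only $C_i\in[0,c]$. So the entries of $u$ lie in an interval of length $c/\eta$. The entries of $p_k-s_k$ sum to zero, and hence $\langle u,p_k-s_k\rangle\le\frac{c}{2\eta}\|p_k-s_k\|_1$. The rest of the left side of (3) is

$$
H(p_k)+\langle\log s_k,p_k-s_k\rangle=H(s_k)-\rho(p_k,s_k)\le\log n .\qquad∎
$$

The other two lemmas are the usual descent and rounding estimates.

**Lemma 4.2.** *If an update is made at time $t\ge1$, then $F_t-F_{t+1}\ge E_t^2/(2m^2)$.*

*Proof.* We use $r_K(P)=s_K$, then the greedy rule, then Pinsker's inequality:

$$
F_t-F_{t+1}=\langle s_K,\log s_K-\log r_K(X^t)\rangle=\max_k\rho(s_k,r_k(X^t))\ge\frac12\Big(\frac{E_t}{m}\Big)^2.\qquad∎
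$$

**Lemma 4.3.** *For every $t\ge0$, the tensor $\widehat X^t=\mathrm{Round}(X^t)$ is feasible for (1), and*

$$
\langle C,\widehat X^t\rangle\le\langle C,X^t\rangle+c\,(E_t+\delta).
$$

*Proof.* The passes only decrease entries. So $Z\le X^t$, and each $e_k$ is nonnegative with mass $\tau$. The added rank-one tensor therefore has marginals $e_k$ and mass $\tau$. Hence $\widehat X^t$ is feasible and costs at most $\langle C,X^t\rangle+c\tau$.

Let $d_k=\|r_k(X^t)-r_k\|_1$. The first pass leaves mass $\sum_j\min\{r_1(X^t)_j,r_{1j}\}\ge1-d_1$. Pass $k\ge2$ removes mass at most $\sum_j(r_k(X^t)_j-r_{kj})_+\le d_k$. Since $\|s_k-r_k\|_1\le2\alpha$, we get $\tau\le\sum_kd_k\le E_t+2m\alpha=E_t+\delta$. ∎

### 4.3 Main result

**Theorem 4.4** (Lin et al., 2022, Theorem 4.5). *Algorithm 1 outputs an $\varepsilon$-approximate plan, and the number of arithmetic operations it performs is*

$$
O\!\left(\frac{m^3n^m\|C\|_\infty^2\log n}{\varepsilon^2}\right).
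$$

*Proof.* Add Lemma 4.1, Lemma 4.3 and (2). Since $\eta m\log n=\varepsilon/2$ and $c\alpha\le c\delta=\varepsilon/16$, we obtain for every $t\ge1$

$$
\boxed{\ \langle C,\widehat X^t-X^\star\rangle+\eta F_t\ \le\ \tfrac58\varepsilon+2cE_t\ }\tag{4}
$$

Both terms on the left are nonnegative, the first because $\widehat X^t$ is feasible.

*Running time.* Let $G_t=\eta F_t+\varepsilon$. If an update is made at time $t\ge1$, then $E_t>\delta$, that is, $\varepsilon<16cE_t$. Dropping the first term of (4) gives

$$
G_t\le\tfrac{13}{8}\varepsilon+2cE_t\le28cE_t .
$$

By Lemma 4.2,

$$
\frac1{G_{t+1}}-\frac1{G_t}\ \ge\ \frac{G_t-G_{t+1}}{G_t^2}\ \ge\ \frac{\eta}{2m^2(28c)^2}.
$$

We have $0<1/G_t\le1/\varepsilon$ for all $t\ge1$. So the number of updates, including the one at time $0$, is at most

$$
1+\frac{2m^2(28c)^2}{\eta\varepsilon}=1+\frac{56^2\,m^3c^2\log n}{\varepsilon^2}.
$$

Each update costs $O(n^m)$ and all other work costs $O(mn^m)$, which gives the stated bound.

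*Accuracy.* If the algorithm stops at a time $t\ge1$, drop the second term of (4). This gives

$$
\langle C,\widehat X^t-X^\star\rangle\le\tfrac58\varepsilon+2c\delta=\tfrac34\varepsilon .
$$

The algorithm may also stop at $t=0$, before any normalization. Then $X^0=e^{-C/\eta}$ has mass $M$ with $|M-1|\le\delta\le1/16$. Let $N=n^m\ge4$. Summing the elementary inequality $-x\log x\le x\log N+1/N-x$ over the entries of $X^0$ gives

$$
\langle C,X^0\rangle\le\eta\big(\log N+(M-1)(\log N-1)\big)\le(1+\delta)\frac\varepsilon2 .
$$

By Lemma 4.3, the output costs at most $\frac{17}{32}\varepsilon+\frac18\varepsilon<\varepsilon$. This suffices because $\langle C,X^\star\rangle\ge0$. ∎

**Remark 4.5.** The proof uses only that $0\le\alpha\le\delta/(2m)$ and that each $s_k$ is positive. When the $r_k$ are positive, however small their entries, the theorem therefore also holds with $\alpha=0$. For $m=2$, this removal of the smoothing step is due to Luo et al. (2023).

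**Remark 4.6.** The greedy rule enters only through Lemma 4.2, so the argument also covers cyclic updates. Fix $t\ge1$ and let $a_j=\|X^{t+j}-X^{t+j-1}\|_1$ for $j\in[m]$. This equals the $\ell_1$ error of the marginal corrected at that step. Each marginal is exact at some moment of the sweep, so $E_t\le m\sum_ja_j$. Pinsker's inequality and the Cauchy–Schwarz inequality give

$$
F_t-F_{t+m}\ge\frac12\sum_ja_j^2\ge\frac{E_t^2}{2m^3}.
$$

Telescoping over $t=1,1+m,1+2m,\dots$ shows that the cyclic algorithm returns an $\varepsilon$-approximate plan after $O(m^4c^2\log(n)\varepsilon^{-2})$ sweeps.

## 5 Conclusion

The accuracy and the near-linear running time of the multimarginal Sinkhorn algorithm both follow from inequality (4). Comparing the iterates directly with an unregularized plan costs an additive $\eta m\log n$. The accuracy analysis has to pay this amount in any case. The iteration count can also afford it, because it is $O(cE_t)$ for as long as the algorithm runs.

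This last point relies on $\eta$ being tuned to the stopping tolerance, as it is in Algorithm 1. For the different task of solving the regularized problem to high precision at fixed $\eta$, Theorem 4.3 of Lin et al. (2022) and the linear convergence results cited above give better bounds.
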